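# Towards Sharp Stability and Generalization Bounds in Non-smooth Zeroth-Order Decentralized Minibatch SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods are natural for losses that cannot be differentiated, yet their stability theory rests on smoothness. We study two-point ZO Decentralized Minibatch SGD (ZO DM-SGD) on convex Lipschitz losses in dimension $d$, and find a sharp threshold between the step size $\eta$ and the perturbation radius $\delta$. If $\eta d\lesssim\delta$, the method has the stability of SGD on *smooth* losses, up to an additive $O(\delta)$, for every graph and batch size. The proof uses a dimension-free co-coercivity inequality for Gaussian smoothing. If $\eta d$ exceeds $\delta$ by a polylogarithmic factor, the method can overfit. For $N$ samples, $N\ll d\ll N^2$, and tunings that optimize to statistical accuracy, the basic method needs $\tilde\Theta(d^{3/2}N)$ queries to reach excess risk $N^{-1/2}$. At this budget its worst-case risk drops abruptly from $\tilde\Theta(d^{-1/4})$ to $O(N^{-1/2})$.

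## Introduction

A zeroth-order method replaces each gradient by finite differences of the loss along random directions. Its optimization error on convex Lipschitz losses is well understood: $O(dN)$ queries give accuracy $N^{-1/2}$ (Duchi et al. 2015; Shamir 2017). This budget makes about $d$ passes over $N$ samples, so generalization is a real concern.

Wang and Chen (2024) analyzed the stability of DM-SGD and extended it separately to non-smooth losses and to ZO oracles. Their non-smooth bound contains a term proportional to $\eta\sqrt T$ that does not decay with the local sample size. Their ZO bound assumes smoothness and grows exponentially in $\eta T$, even for convex losses. This leaves open the combination of the two settings.

**Questions**

*Is ZO DM-SGD stable on non-smooth convex losses? How many queries does it need in order to generalize?*

Smoothing alone does not settle this. The mean update is a gradient step on a smoothed loss, but the fluctuation around it is about $\sqrt d$ times larger and depends on the iterate. Bounding that fluctuation directly costs either an additive $\eta\sqrt{dT}$ or a factor $\exp(\eta^2dT/\delta^2)$.

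### Contributions

- **A co-coercivity inequality.** For every convex Lipschitz function, the covariance of the gradient under Gaussian perturbation is dominated by the smoothed Hessian, with a dimension-free constant.
- **Stability without smoothness.** Below the threshold, the term $\eta\sqrt{dT}$ is divided by $\sqrt{Nb}$, where $b$ is the batch size. This holds on every graph and yields the optimal excess risk.
- **A matching lower bound.** Just above the threshold, the generalization error itself can be of order $\eta\sqrt{dT}$, up to logarithmic factors.

## Related Work

### Zeroth-Order and Decentralized Learning

Gaussian smoothing is developed by Nesterov and Spokoiny (2017). Nikolakakis et al. (2022) began the stability analysis of ZO methods, and Liu et al. (2024) extended it to further estimators. Both assume smooth losses. Zeng, Lei, and Ying (2026) treat ZO minimax methods and review recent bounds. Song et al. (2026) study mean-square linear stability on quadratics.

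For decentralized SGD, Sun, Li, and Wang (2021) gave graph-dependent bounds. Le Bars, Bellet, and Tommasi (2023) removed the graph using double stochasticity, an idea that we also use.

### Stability and Generalization

Hardt, Recht, and Singer (2016) proved stability of SGD through non-expansive updates. Lei and Ying (2020) and Bassily et al. (2020) treated non-smooth losses. Stability can be restored by computing gradients of the Moreau envelope (Bassily et al. 2019), which two function values do not provide.

Overfitting of gradient descent was shown by Amir, Koren, and Livni (2021), and in linear dimension by Livni (2024). We borrow from this line the idea of recording the sample in the iterate, together with the penalty of Feldman (2016). Those constructions exploit overshooting at kinks, which smoothing suppresses. Ours is driven by the variance of the estimator.

| Reference | Oracle | Smoothness needed | Order of stability bound |
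|---|---|---|---|
| Hardt et al. (2016) | Gradient | Yes | $\eta T/N$ |
| Bassily et al. (2020) | Gradient | No | $\eta T/N+\eta\sqrt T$ |
| Wang and Chen (2024) | ZO | Yes | Exponential in $\eta T$ |
| Proposition 1 (standard argument) | ZO | No | $\eta T/N+\eta\sqrt{\Xi T}$ |
| Theorem 2 ($\eta\Xi\le\delta$) | ZO | No | $\eta T/N+\eta\sqrt{\Xi T/(Nb)}$ |

Table 1: Bounds for convex 1-Lipschitz losses. Here $\Xi\approx1+d/Q$ for $Q$ directions per step.

## Preliminaries

### Distributed Learning

There are $m$ workers, and worker $j$ holds a set $S_j$ of $n$ samples. All $N=mn$ samples are drawn independently from $\mathcal D$. Write $R(\mathbf w)=\mathbb E_{z\sim\mathcal D}\ell(\mathbf w;z)$, and let $R_{S_j}$ and $R_S$ be the local and global empirical risks. The domain $\mathcal W\subseteq\mathbb R^d$ is closed, convex and contains $0$, and $\mathbf w^\star$ minimizes $R$ on it.

The mixing matrix $W$ is symmetric and doubly stochastic. Its second largest eigenvalue modulus is $\lambda<1$.

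**Assumption 1.** *For every $z$, $\ell(\cdot;z)$ is convex and $L$-Lipschitz on $\mathbb R^d$.*

### Zeroth-Order Decentralized Minibatch SGD

For independent $U_1,\dots,U_Q\sim\mathcal N(0,I_d)$, define

$$\hat\nabla f(\mathbf w)=\frac1Q\sum_{q=1}^Q\frac{f(\mathbf w+\delta U_q)-f(\mathbf w-\delta U_q)}{2\delta}\,U_q .$$

Its mean is $\nabla f_\delta(\mathbf w)$, where $f_\delta(\mathbf w)=\mathbb Ef(\mathbf w+\delta U)$. For convex $L$-Lipschitz $f$ we have $f\le f_\delta\le f+L\delta\sqrt d$. Unlike Wang and Chen (2024), we use central differences, since forward differences can have second moment of order $d^2$ without smoothness (Shamir 2017).

**Algorithm 1: ZO DM-SGD**

Set $\mathbf w_j^1=0$. For $t=1,\dots,T$, each worker $j$ does the following.

1. Draw $b\le n$ local indices uniformly, with or without replacement. Let $f_j^t$ be their average loss.
2. Set $\mathbf w_j^{t+1/2}=\Pi_{\mathcal W}\big(\mathbf w_j^t-\eta\hat\nabla f_j^t(\mathbf w_j^t)\big)$.
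3. Set $\mathbf w_j^{t+1}=\sum_kW_{jk}\mathbf w_k^{t+1/2}$.

**Output:** $\mathcal A(S)=\frac1{mT}\sum_{j}\sum_{t\le T}\mathbf w_j^t$.

Directions are drawn afresh in each round, independently of the minibatches. Workers may share them or draw their own. We write

$$d_T=2d+4\log(eT),\qquad \Xi=1+d_T/Q .$$

### Algorithmic Stability

**Definition 1.** *$\mathcal A$ is $\epsilon$-stable if $\mathbb E_{\mathcal A}\|\mathcal A(S)-\mathcal A(\tilde S)\|^2\le\epsilon^2$ whenever $S$ and $\tilde S$ differ in one sample and the two runs use the same randomness.*

**Lemma 1.** *(Hardt et al. 2016; Lei and Ying 2020). Under Assumption 1, $\epsilon$-stability implies $|\mathbb E[R(\mathcal A(S))-R_S(\mathcal A(S))]|\le L\epsilon$.*

Conditioning on the other workers' data gives the same bound with $R_{S_k}$ in place of $R_S$. This version needs stability only under changes within $S_k$.

## Main Results

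All proofs are in the Supplementary Material.

### Gaussian Co-coercivity

**Theorem 1.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz, and let $c_0=3\sqrt3/4$. For all $\mathbf w$ and $\delta>0$,*

$$\operatorname{Cov}\big(\nabla f(\mathbf w+\delta U)\big)\preceq c_0L\delta\,\nabla^2f_\delta(\mathbf w).$$

**Remark 1.** The function $L|w_1|$ shows that $c_0\approx1.30$ cannot be lowered below $\sqrt{\pi/2}\approx1.25$. The theorem implies that the estimator's noise can separate two runs only in proportion to how strongly the mean update pulls them together.

### Stable Case

As a baseline, we record what the argument of Bassily et al. (2020) gives.

**Proposition 1.** *Under Assumption 1, Algorithm 1 is $\epsilon$-stable with $\epsilon=2L\eta T/N+2L\eta\sqrt{\Xi T}$.*

**Theorem 2.** *(Stability bounds) Suppose that Assumption 1 holds and*

$$\eta L\,\Xi\le\delta.\tag{1}$$

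*Then, for every $W$, $b$ and $Q$, Algorithm 1 is $\epsilon$-stable with*

$$\epsilon=\frac{4L\eta T}{N}+9L\eta\sqrt{\frac{\Xi T}{Nb}}\ \le\ \frac{9L\eta T}N+\frac{5\delta}b .$$

**Theorem 3.** *(Excess generalization bounds) Under the same conditions,*

$$\mathbb ER(\mathcal A(S))-R(\mathbf w^\star)\le\frac{\|\mathbf w^\star\|^2}{2\eta T}+\frac{9L^2\eta T}{N}+6L\delta\sqrt d+\frac{12\lambda L\delta}{(1-\lambda)\sqrt{nb\,\Xi}} .$$

*In particular, let $\|\mathbf w^\star\|\le r$ and $1-\lambda\ge(nbd)^{-1/2}$. If $T\ge N\sqrt d\,\Xi$, $\eta=r\sqrt N/(LT)$ and $\delta=r/\sqrt{Nd}$, then (1) holds and the excess risk is at most $28Lr/\sqrt N$.*

**Remark 2.** Proposition 1 needs $T\asymp N^2\Xi$ for this rate. When $d\asymp N$, Theorem 3 saves a factor $\sqrt N$.

### Overfitting Case

Now let $L=Q=1$ and let $\mathcal W$ be the unit ball. Fix $\Lambda\ge\max\{\log d,\Lambda_0\}$, where $\Lambda_0$ is a large absolute constant, and assume

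$$\Lambda^{300}\le N\le d/\Lambda^{300}.$$

Call a tuning *admissible* if

$$\frac1{\eta T}+\eta d+\delta\sqrt d\le\frac{\Lambda}{\sqrt N}.\tag{2}$$

The left side is the usual bound on the optimization error, up to constants.

**Theorem 4.** *(Lower bounds) Let $W=\frac1m\mathbf 1\mathbf 1^\top$ and let the workers share their directions. Consider an admissible tuning with $T\le dN^2$ and*

$$\min\{\eta d,\ 1/(\eta T)\}\ge\Lambda^{300}\delta.\tag{3}$$

*Assume either (I) $m=b=1$, or (II) $\delta\ge\Lambda^{300}\eta$, with $m$ and $b$ arbitrary. Then there are a nonnegative convex 1-Lipschitz loss and a distribution for which both $\mathbb E[R(\mathcal A(S))-R_S(\mathcal A(S))]$ and $\mathbb ER(\mathcal A(S))-R(\mathbf w^\star)$ are at least*

$$\Lambda^{-71}\min\{1,\eta\sqrt{dT}\}.$$

**Remark 3.** Take the tuning $\eta T=\sqrt N$, $\delta=1/\sqrt{Nd}$ of Theorem 3, with $dN\le T\le dN^2$. The hypotheses on the tuning then reduce to $\eta d\ge\Lambda^{300}\delta$. So condition (1) is sharp up to logarithms for every batch size, including full batches. We have not optimized the powers of $\Lambda$.

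**Corollary 1.** *Let $m=b=1$ and $T^\star=\min\{d^{3/2}N,dN^2\}$. Let $\mathcal E(T)$ be the infimum, over admissible $(\eta,\delta)$, of the worst-case excess risk. For an absolute constant $C$,*

$$\begin{aligned}\Lambda^{-72}\sqrt{dN/T}\le\mathcal E(T)&\le C\sqrt{dN/T}&&\text{if } dN\le T\le\Lambda^{-302}T^\star,\\ \mathcal E(T)&\le C/\sqrt N&&\text{if } T\ge CT^\star .\end{aligned}$$

**Remark 4.** At $T=dN$, which suffices for optimization, the excess risk can be inverse polylogarithmic. This is a property of the method and not of the oracle. A single pass with $Q=d$ directions per sample attains $O(N^{-1/2})$ with $O(dN)$ queries.

## Conclusion

On non-smooth convex losses, the perturbation radius of ZO DM-SGD determines its stability as well as its bias. A radius of order $\eta d$ restores the stability of the smooth case, and a slightly smaller one permits the largest overfitting that Proposition 1 allows, up to logarithms. Lower bounds for $Q>1$, for sparse graphs and for $d\ll N$ remain open.

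## References

Amir, I.; Koren, T.; and Livni, R. 2021. SGD generalizes better than GD (and regularization doesn't help). In *COLT*.

Bassily, R.; Feldman, V.; Guzmán, C.; and Talwar, K. 2020. Stability of stochastic gradient descent on nonsmooth convex losses. In *NeurIPS*.

Bassily, R.; Feldman, V.; Talwar, K.; and Thakurta, A. 2019. Private stochastic convex optimization with optimal rates. In *NeurIPS*.

Branicky, M. S. 1995. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 138.

Delalande, A.; and Mérigot, Q. 2023. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal*, 172.

Duchi, J. C.; Jordan, M. I.; Wainwright, M. J.; and Wibisono, A. 2015. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 61.

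Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*.

Hardt, M.; Recht, B.; and Singer, Y. 2016. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*.

Le Bars, B.; Bellet, A.; and Tommasi, M. 2023. Improved stability and generalization analysis of the decentralized SGD algorithm. arXiv:2306.02939.

Lei, Y.; and Ying, Y. 2020. Fine-grained analysis of stability and generalization for stochastic gradient descent. In *ICML*.

Liu, X.; Zhang, H.; Gu, B.; and Chen, H. 2024. General stability analysis for zeroth-order optimization algorithms. In *ICLR*.

Livni, R. 2024. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931.

Nesterov, Y.; and Spokoiny, V. 2017. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17.

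Nikolakakis, K.; Haddadpour, F.; Kalogerias, D.; and Karbasi, A. 2022. Black-box generalization: Stability of zeroth-order learning. In *NeurIPS*.

Shamir, O. 2017. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 18.

Song, M.; Zhang, L.; Li, B.; He, N.; Muehlebach, M.; and Oh, S. 2026. Zeroth-order optimization at the edge of stability. arXiv:2604.14669.

Spielman, D. A. 1996. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 42.

Sun, T.; Li, D.; and Wang, B. 2021. Stability and generalization of decentralized stochastic gradient descent. In *AAAI*.

Wang, J.; and Chen, H. 2024. Towards stability and generalization bounds in decentralized minibatch stochastic gradient descent. In *AAAI*.

Zeng, S.; Lei, Y.; and Ying, Y. 2026. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322.

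## Supplementary Material A: Proof of Theorem 1

We use Hörmander's $L^2$ duality method, familiar from proofs of the Brascamp–Lieb variance inequality. Related bounds, with constants that depend on the oscillation of $f$, appear in Delalande and Mérigot (2023).

Replacing $f$ by $f(\mathbf w+\delta\,\cdot)/\delta$, we may take $\mathbf w=0$ and $\delta=1$. For each vector $v$, the claim is then

$$\operatorname{Var}(\partial_vf(U))\le c_0L\,\mathbb E[\partial_vf(U)\langle U,v\rangle].$$

Under mollification, $\nabla f$ converges almost everywhere and boundedly, so both sides converge. We may therefore assume that $f$ is smooth with bounded Hessian $H\succeq0$. The expectation on the right then equals $\mathbb E[v^\top Hv]$.

Let $\phi=\sum_{j\ge1}\phi_j$ be a polynomial with $\mathbb E\phi^2=1$, where $\phi_j$ is its Hermite component of degree $j$. Put $u=\sum_j\phi_j/j$ and $V=\nabla u$. Then $\langle x,\nabla u\rangle-\Delta u=\phi$. Gaussian integration by parts gives

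$$\mathbb E[g\phi]=\mathbb E\langle\nabla g,V\rangle\tag{4}$$

whenever $g$ is smooth and $g,\nabla g$ have polynomial growth. Moreover,

$$a_1^2:=\mathbb E\|V\|^2=\sum_j\frac{\mathbb E\phi_j^2}{j},\qquad a_2^2:=\mathbb E\|\nabla^2u\|_F^2=\sum_j\frac{j-1}j\,\mathbb E\phi_j^2,$$

so $a_1^2+a_2^2=1$. Apply (4) with $g=\langle\nabla f,V\rangle$:

$$\mathbb E[V^\top HV]=\mathbb E[\phi\langle\nabla f,V\rangle]-\mathbb E\langle\nabla f,\nabla^2u\,V\rangle\le La_1(1+a_2)\le c_0L .$$

Now apply (4) with $g=\partial_vf$, and use Cauchy–Schwarz for the form $H$:

$$\mathbb E[\phi\,\partial_vf]=\mathbb E[v^\top HV]\le\big(c_0L\,\mathbb E[v^\top Hv]\big)^{1/2}.$$

Polynomials are dense in Gaussian $L^2$, so the supremum of the left side over $\phi$ is $\operatorname{Var}(\partial_vf)^{1/2}$. ∎

## Supplementary Material B: Proofs for the Stable Case

**Lemma 2.** *Let $f$ be convex and $L$-Lipschitz. Put $\Delta=\mathbf w-\tilde{\mathbf w}$ and $I=\langle\nabla f_\delta(\mathbf w)-\nabla f_\delta(\tilde{\mathbf w}),\Delta\rangle\ge0$. Then $\mathbb E\|\hat\nabla f(\mathbf w)\|^2\le L^2\Xi$ and, with common directions,*

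$$\mathbb E\|\hat\nabla f(\mathbf w)-\hat\nabla f(\tilde{\mathbf w})\|^2\le\frac{c_0L\Xi}\delta I+\frac{L^2\|\Delta\|^2}{QT\delta^2}.$$

*Proof.* For a scalar function $h$, Bessel's inequality gives $\|\mathbb E[h(U)U]\|^2\le\mathbb Eh^2$. Hence

$$\mathbb E\Big\|\frac1Q\sum_qh(U_q)U_q\Big\|^2\le\mathbb Eh^2+\frac1Q\mathbb E[h^2\|U\|^2].\tag{5}$$

For the first claim, $h$ is odd and $L$-Lipschitz, so $\mathbb Eh^2\le L^2$ by the Poincaré inequality. Integration by parts gives

$$\mathbb E[h^2\|U\|^2]=d\,\mathbb Eh^2+2\mathbb E[h\langle\nabla h,U\rangle]\le(d+2)L^2+\tfrac12\mathbb E[h^2\|U\|^2].$$

Thus $\mathbb E[h^2\|U\|^2]\le d_TL^2$, as required.

For the second claim, $h(U)=(\psi(U)-\psi(-U))/(2\delta)$, where almost surely

$$\psi(U)=\int_0^1\langle\nabla f(\tilde{\mathbf w}+s\Delta+\delta U),\Delta\rangle\,ds .$$

Jensen's inequality and Theorem 1 give $\mathbb Eh^2\le\operatorname{Var}(\psi)/\delta^2\le c_0LI/\delta$. Also $|h|\le L\|\Delta\|/\delta$. From $x_+\le4e^{x/4-1}$ and $\mathbb Ee^{\|U\|^2/4}=2^{d/2}$ we get $\mathbb E(\|U\|^2-d_T)_+\le1/T$. Therefore

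$$\mathbb E[h^2\|U\|^2]\le d_T\,\mathbb Eh^2+L^2\|\Delta\|^2/(T\delta^2).$$

Substitute this in (5). ∎

**Proof of Theorem 2.** Replace a sample $z$ of worker $k$ by $\tilde z$, and condition on the past of both runs. Before projection, the difference $\Delta=\mathbf w_j^t-\tilde{\mathbf w}_j^t$ becomes $\Delta-\mathbf g-\mathbf e$, where

$$\mathbf g=\eta\big(\hat\nabla f_j^t(\mathbf w_j^t)-\hat\nabla f_j^t(\tilde{\mathbf w}_j^t)\big),\qquad\mathbf e=\eta\pi\big(\hat\nabla\ell(\tilde{\mathbf w}_j^t;z)-\hat\nabla\ell(\tilde{\mathbf w}_j^t;\tilde z)\big).$$

Here $\pi$ is the fraction of the minibatch occupied by the replaced index. It is zero for $j\ne k$. For $j=k$, both sampling schemes give $\mathbb E\pi=1/n$ and $\mathbb E\pi^2\le2/(nb)$. Hence

$$\|\mathbb E\mathbf e\|\le a:=2L\eta/n,\qquad3\,\mathbb E\|\mathbf e\|^2\le v:=24L^2\eta^2\Xi/(nb).$$

Use $\|\mathbf g+\mathbf e\|^2\le\frac32\|\mathbf g\|^2+3\|\mathbf e\|^2$, and apply Lemma 2 conditionally on the minibatch. By (1), the terms containing $I$ total at most $(\frac32c_0-2)\eta I\le0$. The remaining term of Lemma 2 contributes at most $\|\Delta\|^2/T$.

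Let $\rho_j^t=(\mathbb E\|\mathbf w_j^t-\tilde{\mathbf w}_j^t\|^2)^{1/2}$. Non-expansiveness of the projection and Minkowski's inequality give, entrywise,

$$\rho^{t+1}\le\sqrt{1+1/T}\;W\sqrt{(\rho^t+ae_k)^2+ve_k}.$$

We separate the two sources of growth. Set $X^1=Y^1=0$ and

$$X^{t+1}=W(X^t+ae_k),\qquad Y^{t+1}=W\sqrt{(Y^t)^2+ve_k}.$$

Since $\sqrt{(x+y)^2+v}\le x+\sqrt{y^2+v}$ for $x\ge0$, induction yields $\rho^t\le(1+1/T)^{(t-1)/2}(X^t+Y^t)$. The matrix $W$ preserves sums and does not increase Euclidean norms. So $\sum_jX_j^t\le aT$ and $\|Y^t\|^2\le vT$, and

$$\frac1m\sum_j\rho_j^t\le\sqrt e\,\Big(\frac{aT}m+\sqrt{\frac{vT}m}\Big)\le\epsilon .$$

Minkowski's inequality transfers this bound to $\mathcal A(S)$. The second form of $\epsilon$ follows from (1) and the AM–GM inequality. ∎

**Proof of Proposition 1.** Use instead $I\ge0$ and $\mathbb E\|\mathbf g+\mathbf e\|^2\le4\eta^2L^2\Xi$. The same recursion then holds without the factor $\sqrt{1+1/T}$, and with $ve_k$ replaced by $4\eta^2L^2\Xi\,\mathbf 1$. Now $\|Y^t\|^2\le4m\eta^2L^2\Xi T$, which gives the claim. ∎

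**Proof of Theorem 3.** Neither projection nor mixing increases $\sum_j\|\mathbf w_j-\mathbf w^\star\|^2$. Expand the square, use Lemma 2 and $f\le f_\delta\le f+L\delta\sqrt d$, and telescope. This gives, without using (1),

$$\frac1{mT}\sum_{j,t}\mathbb ER_{S_j}(\mathbf w_j^t)-R(\mathbf w^\star)\le\frac{\|\mathbf w^\star\|^2}{2\eta T}+\frac{\eta L^2\Xi}2+L\delta\sqrt d.\tag{6}$$

In the proof of Theorem 2, $Z^t=X^t+Y^t$ satisfies $Z^{t+1}=W(Z^t+c_te_k)$ with $0\le c_t\le a+\sqrt v$. Each entry of $Z^t$ is therefore within $(a+\sqrt v)\lambda/(1-\lambda)$ of the mean entry. Consequently

$$\rho_k^t\le\epsilon+\frac{12\lambda L\eta}{1-\lambda}\sqrt{\frac{\Xi}{nb}} .$$

By the local form of Lemma 1, $L$ times this quantity bounds $\mathbb E[R(\mathbf w_k^t)-R_{S_k}(\mathbf w_k^t)]$. Average over $k$ and $t$, add (6), and use (1) and the convexity of $R$. The last assertion follows by substitution. ∎

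## Supplementary Material C: Proofs for the Overfitting Case

The noise of the estimator inflates the squared norm of a high-dimensional block at a rate that the loss can control. We use this feedback to run a computer inside the iterate. It writes an error-correcting encoding of the sample, and only unseen examples penalize that codeword. The alternating use of two registers follows Branicky (1995).

Below, $O(\cdot)$ hides absolute constants, and $\Lambda$ is large compared with them. While the projection is inactive, all workers follow one sequence $\mathbf w^{t+1}=\mathbf w^t-\eta\hat\nabla f^t(\mathbf w^t)$, where $f^t$ is an average of training losses with mean $R_S$.

### Step 1: Scales

Put $\tau=\eta T$, $\theta=\eta d$, $\mu=\min\{1,\sqrt{\theta\tau}\}$, and

$$\Gamma=\Lambda^2,\quad\varepsilon=\Lambda^{-20},\quad k=\lceil\varepsilon N\rceil,\quad M=C_1k,\quad\alpha=M/T,\quad A=(\alpha d)^{-1/2},$$

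$$l=\mu\sqrt{\varepsilon/M},\qquad E_0=\varepsilon\mu^2/\tau=\varepsilon\min\{\theta,1/\tau\},\qquad\delta'=\delta/l .$$

The absolute constant $C_1$ is chosen in Step 7. From (2),

$$\frac1A=O(\Lambda^{-9}),\qquad\frac{E_0}lA=\sqrt{\frac{E_0}\theta}\le\sqrt\varepsilon,\qquad\frac{E_0}l\delta'\sqrt d=\frac{M\delta\sqrt d}\tau=O(\varepsilon\Lambda^2).\tag{7}$$

By (3), $\delta/E_0\le\Lambda^{-280}$. Multiplying the last two relations by $\delta/E_0$ gives

$$\delta/\theta\le A\delta'\le\Lambda^{-280},\qquad\delta'^2\sqrt d\le\Lambda^{-280}.\tag{8}$$

An example is $z=(i,\zeta)$. The index $i$ equals each of $1,\dots,k$ with probability $1/N$, and is $0$ otherwise. The sign $\zeta$ is uniform and independent of $i$. We choose a scale $\nu$ and an odd function $\varphi$ as follows.

- **Case I.** Take $\nu=\varepsilon^5$ and $\varphi(u)=\zeta\sin u$. Assume that the training signs have mean at most $\varepsilon$ in absolute value. This fails with probability at most $d^{-2}$.
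- **Case II.** Take $\nu=A\delta'$. Let $\varphi$ be the multiple of $\sin u-\frac12e^{3/2}\sin2u$ with unit Gaussian second moment.

Let $\iota=A\delta'/\nu\le1$ and $G\sim\mathcal N(0,1)$. In both cases, with expectations also over the minibatch,

$$\nu\le\varepsilon^5,\quad\nu d\ge\Lambda^{300},\quad\mathbb E\varphi'(\iota G)=O(\varepsilon),\quad\mathbb E[\varphi(\iota G)^2/\iota^2]=1+O(\varepsilon).\tag{9}$$

### Step 2: The Program

We use the following result of Spielman (1996). There is an absolute $\gamma>0$ such that, for every $k$, some map $\mathrm{Enc}:\{\pm1\}^k\to\{\pm1\}^{k'}$ with $k\le k'=O(k)$ has relative distance at least $\gamma$ and is computed by $O(k)$ Boolean gates of fan-in two.

Our machine has a state $\mathbf x\in\{\pm1\}^K$ and $O(k)$ memory cells. In one step it reads the value $c$ of cell $a(\mathbf x)$, moves to state $F(\mathbf x,c)$, and overwrites that cell with the first bit $F_1(\mathbf x,c)$.

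The state holds this bit, two scratch bits and a step counter, so $K=O(\log k)=O(\Lambda)$. Choose $a$ and $F$ to carry out the following program.

1. Idle on a spare cell for $k$ steps.
2. Evaluate the gates of $\mathrm{Enc}$ on the input cells $1,\dots,k$. Each gate takes two reads, which rewrite the values read, and one write to a fresh cell.
3. Idle forever.

Idle steps and writes to fresh cells ignore the value read. Extend $F$ affinely to $c\in[-1,1]$.

Let $N_i$ be the multiplicity of index $i\in[k]$ in $S$, and put $N_a=0$ for all other cells. The intended input $\mathbf b$ has $\mathbf b_i=1$ exactly when $N_i\ge1$.

### Step 3: The Loss

We first define a potential in the variables $\xi=(s,p,x,x',c,u)$. Here $x,x'\in\mathbb R^K$ are registers, $c$ is the memory, and $s,p,u$ are scalars. Put $q=s-p-8$, and let $\vartheta$ be the angle with $(p,q)\propto(\sin\vartheta,\cos\vartheta)$. Let $\Omega$ be the convex set on which $|u|\le2\Lambda$, and $p$, $q$ and all entries of $x,x',c$ lie in $[-2,2]$.

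We need the following smooth functions.

- $B$ equals $\Gamma(p^2+q^2-1)$ when this lies in $[-2,2]$, and is clipped monotonically to $[-3,3]$ elsewhere. It will carry one bit at a time.
- $\mathrm{sg}:\mathbb R\to[-1,1]$ equals the sign outside $(-\frac12,\frac12)$.
- $\chi_{\mathbf x}(x)=\prod_j\chi(\mathbf x_jx_j)$, where $\chi$ increases from $0$ at $\frac14$ to $1$ at $\frac12$ and is constant elsewhere. These functions have disjoint supports.
- Divide the angles $[0,1]$ into $J=2K+1$ equal slots. The window $\varrho_j$ is supported inside slot $j$ and equals $1$ on its fraction $[0.1,0.9]$. The window $\omega_j$ is supported on the fraction $[0.5,0.8]$ and equals $1$ on $[0.6,0.7]$. Both take values in $[0,1]$ and are cut off near $p=q=0$. Put $\varrho=\sum_{j\le K}\varrho_j$.

All first derivatives are $O(\Gamma)$ in norm, and all second derivatives are $O(\Gamma^2)$. The bit to be sent is

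$$\beta=\sum_{j\le K}\varrho_j^2\sum_{\mathbf x}\chi_{\mathbf x}^2F_j\big(\mathbf x,\mathrm{sg}(c_{a(\mathbf x)})\big)+\varrho_{K+1}\,\mathrm{sg}(x_1')+\sum_{j\le K}\varrho_{K+1+j}\,\mathrm{sg}(x_j')\in[-1,1].$$

The noise level $\sigma>0$ is given by

$$\sigma^2=4s(s+q)+q-p+\tfrac14q(\beta-B).$$

On $\Omega$ we have $s\ge4$ and $s+q\ge2$, so $1\le\sigma=O(1)$. With $C_2=1+\sup|\sigma\varphi''|$, define

$$P=\tfrac12(s^2+q^2)+\tfrac{\varepsilon^2}2P_2+\tfrac{\varepsilon^4}2P_3+\nu\big(C_2u^2+\sigma\varphi(u)\big),$$

$$P_2=\frac{\|x\|^2+\|x'\|^2}\Gamma+\Gamma\sum_{j\le K}\Big[\omega_j^2(x_j'-B)^2+\omega_{K+1+j}^2(x_j-B)^2\Big],$$

$$P_3=\sum_{\mathbf x}\chi_{\mathbf x}^2\Big[\frac{\varrho^2c_{a(\mathbf x)}^2}\Gamma+\Gamma\omega_{K+1}^2(c_{a(\mathbf x)}-B)^2\Big]+\mathbf 1_{i\ge1}\frac Nk(c_i-1)^2 .$$

Let $\bar P$ be the supremum of $0$ and all tangent planes of $P$ at points of $\Omega$. Write vectors of $\mathbb R^d$ as

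$$\mathbf v=(y,\ p,\ \varepsilon x,\ \varepsilon x',\ \varepsilon^2c,\ \nu u/A),$$

where $y$ has dimension $d_y=d-O(k)$. Let $h(y)=\|y\|^2$ for $\|y\|\le4+2\delta'\sqrt d$, continued linearly in $\|y\|$ with matching slope. For $i\ge1$, define the penalty

$$\Psi_i(c)=\max_{\mathbf b':\,\mathbf b_i'=-1}\Big(\frac1{k'}\langle\mathrm{Enc}(\mathbf b'),c_{\rm out}\rangle-1+\frac\gamma2\Big)_+,$$

where $c_{\rm out}$ lists the output cells. Put $\Psi_0=0$. With $\mathbf v=\mathbf v^1+\mathbf w/l$, the loss is

$$\ell(\mathbf w;z)=E_0\,\bar P\big(h(y)-\delta'^2d_y,\,p,x,x',c,u\big)+\tfrac12\varepsilon^2l\sqrt{k'}\,\Psi_i(c).\tag{10}$$

The *configuration* of an iterate is $\xi=(\|y\|^2,p,x,x',c,u)$. Choose $\mathbf v^1$ so that initially $p^2+q^2=1$, $\vartheta=-1$, and $x$ is the initial machine state. The input cells start at $-1$. The other cells, $x'$ and $u$ start at $0$.

### Step 4: Convexity and Lipschitz Continuity

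Fix a point of $\Omega$ and a direction. Consider a term $g^2(z-B)^2$ or $g^2z^2$ above, where $z$ is a stored entry. Let $\dot z$ be the $z$-component of the direction, and let $h_0$ be its norm in the arguments of $g$ and $B$. The second derivative of the term is at least

$$2g^2\dot z^2-O(\Gamma)g|\dot z|h_0-O(\Gamma^2)h_0^2\ge g^2\dot z^2-O(\Gamma^2)h_0^2 .$$

Let $h_1$ and $h_2$ be the norms of the direction in $(s,p)$ and in $(x,x')$. At most one $\chi_{\mathbf x}$ is nonzero near the point. Put $h_3=\varrho\chi_{\mathbf x}|\dot c_{a(\mathbf x)}|$ for that $\mathbf x$, and $h_3=0$ if there is none. The four summands of $P$ have second derivatives at least

$$\frac{h_1^2}3,\quad\varepsilon^2\Big(\frac{h_2^2}\Gamma-O(\Gamma^3)h_1^2\Big),\quad\varepsilon^4\Big(\frac{h_3^2}{2\Gamma}-O(\Gamma^3)(h_1^2+h_2^2)\Big),\quad-O(\varepsilon^5\Gamma^2)\sum_{j=1}^3h_j^2 .$$

For the last bound, complete the square in $\dot u$, and note that memory enters $\sigma$ only with the factors $\varrho_j^2\chi_{\mathbf x}^2$. The sum of the four bounds is nonnegative.

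So $P$ is convex on $\Omega$. Also $P>0$ and $\partial_sP\ge1$ there. Hence $\bar P$ is a convex extension of $P$ that is nondecreasing in $s$, and (10) is convex and nonnegative.

The first term of (10) has Lipschitz constant $(E_0/l)\,O(\Lambda A+\delta'\sqrt d)\le\frac12$, by (7). The second is $\frac12$-Lipschitz.

### Step 5: One Iteration

Write the minibatch loss as $E_0\Phi(\mathbf v)$. Since $\eta E_0/l^2=\alpha$, an iteration is

$$\mathbf v\leftarrow\mathbf v-\alpha DU,\qquad D=\frac{\Phi(\mathbf v+\delta'U)-\Phi(\mathbf v-\delta'U)}{2\delta'},$$

and Gaussian integration by parts gives

$$\mathbb E[DU]=\mathbb E\nabla\Phi(\mathbf v+\delta'U).\tag{11}$$

We stop the process when the configuration leaves the set $\Omega_0$ defined by three conditions:

- $B$ and all entries of $x,x',c$ lie in $[-\frac32,\frac32]$;
- $|u|\le\Lambda^{-8}$;
- each output cell is within $\gamma/4$ of the segment from $0$ to its bit in $\mathrm{Enc}(\mathbf b)$.

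At each iteration, condition $U$ on the symmetric event

$$\|U\|_\infty\le\Lambda,\qquad|\langle y,U_y\rangle|\le\Lambda\|y\|,\qquad\big|\|U_y\|^2-d_y\big|\le\Lambda\sqrt d .$$

Its complement has probability at most $d^{-\Lambda/10}$. Since $T\le d^3$, the law of the run changes by at most $d^{-2}$ in total variation. The increments, and the terms in (11) scaled accordingly, have second moments bounded by a fixed power of $d$. So each mean increment computed from (11) changes by at most $d^{-10}$. We absorb these changes into the fluctuations below.

**Queries.** By (8), the arguments of $\bar P$ at the two queries are within $\varepsilon$ of $\xi$ in every coordinate except $u$, which moves by $\pm\iota U_u$. These arguments lie in the interior of $\Omega$. Every training penalty $\Psi_i$ vanishes near them: each competing $\mathbf b'$ differs from $\mathbf b$, so its normalized inner product is at most $1-\gamma+\gamma/4+\varepsilon$.

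Integrate $\nabla P$ along the segment between the two arguments. The coordinates other than $u$ contribute $O(\Lambda)$ to $D$, and $\sigma$ varies by $O(\Gamma\varepsilon)$. Since $\varphi$ is odd,

$$D/A=\sigma(\xi)\,\varphi(\iota U_u)/\iota+O(\Lambda^{-7}).\tag{12}$$

In particular $|D|=O(A\Lambda)$, and the same holds for each worker's own minibatch. Each updated point thus has $\|\mathbf w\|^2=O(l^2k)=O(\varepsilon)$, so the projection is inactive.

**Drifts.** Call the conditional mean increment divided by $\alpha$ the *drift*. By (11), $p$ has drift $q+O(\varepsilon)$. The increment of $s=\|y\|^2$ is $-2\alpha D\langle y,U_y\rangle+\alpha^2D^2\|U_y\|^2$. By (9), (11), (12) and $\alpha A^2d=1$, its drift is

$$-4s(s+q)+\sigma^2+O(\Lambda^{-7}).$$

Hence $q$ has drift $-p+\frac14q(\beta-B)+O(\Lambda^{-7})$.

The increments of $p$ and $q$ are $O(\alpha A\Lambda^2)$, so the Taylor remainders for $B$ and $\vartheta$ are $O(\alpha\Lambda^6/d)$. Together with (11) for the stored entries, this gives the following drifts.

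| Variable | Drift |
|---|---|
| $\vartheta$ (lifted to $\mathbb R$) | Between $\frac12$ and $\frac32$ |
| $B$ | $\frac\Gamma2q^2(\beta-B)+O(1/\Gamma)$ |
| $x_j'$ | $\Gamma\omega_j^2(B-x_j')+O(1/\Gamma)$ |
| $x_j$ | $\Gamma\omega_{K+1+j}^2(B-x_j)+O(1/\Gamma)$ |
| $c_a$ | $\Gamma\omega_{K+1}^2\sum_{\mathbf x:a(\mathbf x)=a}\chi_{\mathbf x}^2(B-c_a)+\frac{N_a}k(1-c_a)+O(1/\Gamma)$ |

Call cell $a$ *exposed* if $\xi$ is within $\varepsilon$, coordinatewise, of the support of $\chi_{\mathbf x}(\varrho+\omega_{K+1})$ for some $\mathbf x$ with $a(\mathbf x)=a$. If it is not exposed, only the term $\frac{N_a}k(1-c_a)$ remains, with no $O(1/\Gamma)$ error.

**Fluctuations.** Every variable in the table has increments $O(\alpha A\Lambda^2\varepsilon^{-2})$. Apply Azuma's inequality and a union bound. With probability at least $1-d^{-2}$, every sum of centered increments over an interval is at most

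$$O\big(\Lambda^3\varepsilon^{-2}\alpha A\sqrt T\big)=O\big(\Lambda^{43}\sqrt{M/d}\big)\le\varepsilon .$$

For $u$, the function $\mathbb E\varphi'(u+\iota G)$ is even, so it is $O(\varepsilon+u^2)$ by (9). The mean increment of $u$ is therefore $-\frac{2C_2}{\nu d}\big(u+O(\Lambda^{-16})\big)$. Its increments are $O(\Lambda^2/(\nu d))$. With the same probability, their centered sums over intervals of at most $\nu d$ iterations are at most $\varepsilon$.

All failure probabilities total at most $1/d$. The next step is deterministic.

### Step 6: The Iterate Executes the Program

We use an elementary fact. Suppose $z_{t+1}=z_t+\lambda_t(z_t^*-z_t)+e_t$ on an interval, with $\lambda_t\in[0,1]$. Then the final value is a convex combination of the initial value and the targets $z_t^*$ having $\lambda_t>0$, plus an error. The initial value has weight at most $\exp(-\sum\lambda_t)$. The error is $\sum_te_t\prod_{r>t}(1-\lambda_r)$, which by Abel summation is at most the largest absolute suffix sum of the $e_t$.

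Applied on blocks of $\lfloor\nu d\rfloor$ iterations, this fact gives $|u|=O(\Lambda^{-16})$ throughout.

Let each iteration take time $\alpha$. A *revolution* runs between the first passages of $\vartheta$ through consecutive points of $-1+2\pi\mathbb Z$. It lasts between $4$ and $13$ time units, and $\vartheta$ never retreats by more than $\varepsilon$. Within a revolution, the error sums for the variables in the table are $O(1/\Gamma)$.

Each tenth of a slot lasts at least $1/(20J)$, and $q\ge\frac12$ in the slots. Relaxation at a rate of order $\Gamma$ during one such tenth thus leaves weight $e^{-\Omega(\Lambda)}$ on the initial value.

We show by induction that each revolution executes one machine step. The hypothesis at its start is that $x$ and all previously written cells are within $1/\Lambda$ of their machine values, and that $|B|$ and $\|x'\|_\infty$ are at most $1+1/\Lambda$.

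Suppose that $\beta$ is a fixed bit on the fraction $[0.1,0.9]$ of slot $j$. Then $B$ is within $O(1/\Gamma)$ of that bit whenever $\omega_j>0$. The entry controlled by $\omega_j$ moves along the segment towards that bit and ends at it, up to errors $O(1/\Gamma)$. No slot writes an entry that it reads. Therefore:

1. Slots $1,\dots,K$ read $x$ and $c_{a(\mathbf x)}$, and write the next state into $x'$.
2. Slot $K+1$ writes the first bit of $x'$ into $c_{a(\mathbf x)}$.
3. The remaining slots copy $x'$ into $x$.

The register $x$ stays near $\mathbf x$ until the middle of slot $K+2$, so only cell $a(\mathbf x)$ is exposed during the revolution. Over any interval in which a cell is not exposed, however long, its error is at most $\varepsilon$.

An input cell with $N_i\ge1$ relaxes towards $1$ at rate at least $1/k$. After the $k$ idle revolutions it is within $2e^{-4}+\varepsilon$ of $1$, so it is read correctly. From then on this relaxation agrees with the stored bit. An input cell with $N_i=0$ stays near $-1$.

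Every revolution resets $B$, $x$, $x'$ and the exposed cell to accuracy $O(1/\Gamma)\le1/\Lambda$. Errors therefore do not accumulate, and the induction closes. The same estimates hold at a putative exit time and place the configuration strictly inside $\Omega_0$. Hence the process never stops.

### Step 7: The Risk

The program finishes within time $O(k)$. Choose $C_1$ so that this is at most $\gamma M/8$, where $M=\alpha T$ is the total time. The output cells of the averaged iterate then satisfy

$$\frac1{k'}\langle\mathrm{Enc}(\mathbf b),c_{\rm out}\rangle\ge1-\frac\gamma8-O(1/\Lambda)\ge1-\frac\gamma4 .$$

So $\Psi_i\ge\gamma/4$ for every unseen $i\in[k]$, and the loss of such an example is $\Omega(\varepsilon^{5/2}\mu)$. The unseen indices have expected mass $\frac kN(1-\frac1N)^N\ge\varepsilon/4$. Thus

$$\mathbb ER(\mathcal A(S))=\Omega(\varepsilon^{7/2}\mu)=\Omega(\Lambda^{-70}\mu).$$

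On the successful event the training penalties vanish at every iterate. Since $\bar P$ is nondecreasing in $s$, each training loss there is at most $E_0P(\xi)=O(E_0)$. Likewise every loss at $0$ is $O(E_0)$, so all losses are at most $2$ on $\mathcal W$. By convexity,

$$\mathbb ER_S(\mathcal A(S))=O(E_0+1/d),\qquad R(\mathbf w^\star)\le R(0)=O(E_0).$$

Finally, $\theta\tau=\tau^2d/T\ge1/(\Lambda^2N)$. So both $E_0$ and $1/d$ are at most $\mu\Lambda/\sqrt N\le\Lambda^{-149}\mu$. This proves Theorem 4. ∎

### Proof of Corollary 1

For the upper bounds take $\eta=\sqrt N/T$ and $\delta=1/\sqrt{Nd}$, which is admissible for $T\ge dN$. Inequality (6), Proposition 1 and Lemma 1 give excess risk $O(N^{-1/2}+\sqrt{N\Xi/T})$. Theorem 3 gives $O(N^{-1/2})$ once $T/\Xi\ge N\sqrt d$. Both upper bounds follow, because $T/\Xi$ increases with $T$ and $\Xi=O(d)$ for $T\le CT^\star$.

For the lower bound, let $T\le\Lambda^{-302}T^\star$ and take any admissible tuning. Then $\delta\le\Lambda/\sqrt{Nd}$, while

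$$\theta=\frac{\tau d}T\ge\frac{\Lambda^{301}}{\sqrt{Nd}},\qquad\frac1\tau=\frac d{\theta T}\ge\frac{\Lambda^{301}}{\sqrt{Nd}} .$$

Hence (3) holds, and case (I) of Theorem 4 applies. The claim follows from $\eta\sqrt{dT}=\tau\sqrt{d/T}\ge\Lambda^{-1}\sqrt{dN/T}$. ∎
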